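\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}

\title[Genetic Search with Bounded Memory and Diversity]{The Query Complexity of Genetic Search\\ with Bounded Memory and Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A genetic algorithm can recombine only the solutions that it still remembers. Brandenberger, Doron-Arad and Mossel quantified this for parity learning in their generation--mutation--recombination framework. For targets of length $n$, a pool of $w$ candidates gives query complexity $\Theta(w+2^{n-w})$, and efficient policies need $\Theta(n^2)$ bits of memory. They asked for the query complexity at every memory bound $M\in[n,n^2]$.

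We answer this question up to universal constant factors, jointly in both resources. With pool size $w$ and $M\ge n$ bits of memory, the optimal number of queries is
\[
\Theta\Big(n+2^{n-w}+\frac{(n^2-M)_+}{\log n}+M^{1/4}\,2^{\,n-2\sqrt M}\Big).
\]
The main tool is a potential function on subspaces of $\F_2^n$, given by the order of vanishing of a single polynomial.
\end{abstract}

\maketitle

\section{Introduction}

Systems such as FunSearch~\cite{funsearch} and AlphaEvolve~\cite{alphaevolve} search for solutions by asking a language model to produce, revise and combine candidates. Every such call is expensive, and later calls can build only on what the system has kept. It is therefore natural to ask how the number of calls depends on the amount that is kept.

Brandenberger, Doron-Arad and Mossel~\cite{BDM} made this question precise in their generation--mutation--recombination (GMR) framework. Their main result concerns parity learning. Here generation returns a random linear equation satisfied by a hidden $x\in\F_2^n$, recombination adds two earlier equations, and the goal is to produce the equation whose coefficient vector is $x$ itself. They proved that a policy keeping $w\le n$ candidates needs $\Theta(w+2^{n-w})$ queries~\cite[Theorem~3]{BDM}.

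The number of candidates is a coarse measure of storage, since a policy can choose its candidates so that they have a short joint description. For policies with $M$ bits of arbitrary state, \cite[Theorem~4]{BDM} treats the two ends of the range: $Cn^2$ bits allow $O(n)$ queries, while $n^2/40$ bits force $2^{\Omega(n)}$ queries. A tight tradeoff for all $M\in[n,n^2]$ is posed there as an open problem.

\subsection*{Our Contribution}

We solve this problem, and we allow the pool and the memory to be bounded at the same time. Logarithms are in base two, and $y_+:=\max\{y,0\}$.

\subsubsection*{A tight tradeoff.}
For every pool size $w\le\infty$ and every $M\ge n$, the query complexity is within universal constant factors of
\begin{equation}\label{eq:Q}
Q(n,w,M):=n+2^{n-w}+\frac{(n^2-M)_+}{\log n}+M^{1/4}\,2^{\,n-2\sqrt M}.
\end{equation}
For $w\le n$, the first two terms have the order $w+2^{n-w}$ found in~\cite{BDM}. The third counts the recombinations needed to bring the stored equations into a compressed form. The fourth counts the generations spent waiting for equations that fit in memory. Table~\ref{tab:regimes} lists some cases.

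\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Memory $M$ & Order of the query complexity\\
\midrule
$n$ & $n^{1/4}\,2^{n-2\sqrt n}$\\
$\gamma n^2$, with $0<\gamma<1/4$ & $\sqrt n\,2^{(1-2\sqrt\gamma)n}$\\
$n^2/4-\beta n\log n$, with $\beta\ge 3/4$ & $n^{2\beta+1/2}$\\
$\gamma n^2$, with $1/4\le\gamma<1$ & $n^2/\log n$\\
$n^2-O(n\log n)$ & $n$\\
\bottomrule
\end{tabular}
\medskip
\caption{The tradeoff for an unbounded pool. The parameters $\gamma$ and $\beta$ are fixed.}
\label{tab:regimes}
\end{table}

\subsubsection*{Small families of subspaces are hard to reach.}
The equations available to a policy span a subspace, and with $M$ bits this subspace takes at most $2^M$ values at any one time. We bound the probability that an adaptively maintained subspace ever enters a given small family. A union bound over the family loses a factor of about $2^{k^2/2}$ in dimension $k$. We avoid this loss by using one polynomial for the whole family.

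\subsection*{Organization}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:families} states the bound for families of subspaces. Section~\ref{sec:tradeoff} states the tradeoff and proves it, first the lower bound and then the upper bound. Section~\ref{sec:potential} proves the result of Section~\ref{sec:families}, and Section~\ref{sec:discussion} discusses what is left open.

\section{A Formal Model of Parity Learning with Bounded Memory}
\label{sec:model}

We use the parity instance of~\cite{BDM}. The target $x$ is uniform in $\F_2^n$. A \emph{candidate} is a pair $(a,a\cdot x)$, with \emph{vector} $a\in\F_2^n$ and \emph{label} $a\cdot x$. In round $t$ a policy makes one query, which produces a candidate $z_t$ in one of two ways.
\begin{itemize}
\item \emph{Generation} returns a candidate with a fresh uniform vector.
\item \emph{Recombination} returns the sum of two candidates queried in earlier rounds.
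\end{itemize}
The policy sees $z_t$ and is told whether its vector is $x$. The value $V_T^\pi$ of a policy $\pi$ is the probability that one of $z_1,\dots,z_T$ has vector $x$.

\begin{definition}
A policy has \emph{memory $M$} if all that it carries out of round $t$ is a state $S_t\in\{0,1\}^M$, with $S_0$ fixed. The action in round $t+1$, including the values of the inputs to a recombination, is a function of $S_t$, $t$ and fresh randomness. The state $S_{t+1}$ is a function of $S_t$, $t$, this action, its feedback and fresh randomness.

Such a policy is a \emph{$(w,M)$-policy} if, in addition, $S_t$ and $t$ determine a \emph{pool} $P_t$ of at most $w$ candidates, where $P_0=\varnothing$, $P_t\subseteq P_{t-1}\cup\{z_t\}$, and a recombination in round $t+1$ takes its inputs from $P_t$. An $(\infty,M)$-policy is any policy with memory $M$; in this case we read $2^{n-w}$ as $0$.
\end{definition}

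\begin{remark}\label{rem:model}
The case $w=\infty$ is the setting of the open problem in~\cite{BDM}. As in that paper, the round number is free, and the inputs of a recombination must always have been queried before. The live pool policies of~\cite{BDM} are $(w,M)$-policies, for large $M$, that keep no information besides the pool.
\end{remark}

\section{Related Work}
\label{sec:related}

\subsection*{Related models}
Memory restrictions have been studied in black-box optimization~\cite{DJW,Storch}; see~\cite{BDM} for the literature on population size and diversity. The model closest to ours is streaming parity learning, in which a learner reads random equations and then names $x$. Steinhardt, Valiant and Wager~\cite{SVW} conjectured that this takes quadratic memory or exponentially many samples. Raz~\cite{Raz} proved it, and Garg, Raz and Tal~\cite{GRT} extended it to many other problems. A GMR policy must also assemble $x$ from its samples, and it pays for each addition.

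\subsection*{Related results}
The memory lower bound in~\cite{BDM} is a reduction to Raz's theorem, which covers $\gamma n^2$ bits for $\gamma<1/20$. Hamoudi, Magniez, Vidick and Wu~\cite{HMVW} recently reached every $\gamma<1/8$, even for quantum memory. Farhat and Didehvar~\cite{FD} study long streams. They show that a successful learner with $T$ samples and $n\le M=o(n^2)$ bits has $n-\log T\le(3+o(1))(nM)^{1/3}$, and that $2^{n/2}$ samples do not suffice for $\gamma<1/126$. For GMR policies, our results replace $1/8$ by $1/4$, the bound on $n-\log T$ by $2\sqrt M-\frac14\log M+O(1)$, and $1/126$ by $1/16$, and all three are optimal. The cited theorems hold for arbitrary streaming learners, and we do not improve them in that generality.

For upper bounds, Raz~\cite[Section~1.1]{Raz} observed that Gaussian elimination fits in $n^2/4+O(n)$ bits, and that one can shrink the problem by keeping only samples supported on few coordinates. Our policy starts from these two observations.

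\subsection*{Related techniques}
The subspace processes below are close to Raz's affine branching programs~\cite{Raz}. The analyses in~\cite{Raz,HMVW} bound the probability of reaching one fixed subspace and then sum over subspaces. We use instead the method of multiplicities~\cite{DKSS}, together with Moore's determinant~\cite{Moore}. Polynomials have been used in a similar spirit to show that a small set cannot spread in bootstrap percolation~\cite{HHQ}. The term $(n^2-M)_+/\log n$ adapts two classical ideas: counting linear circuits, as in~\cite{PMH}, and elimination by the method of the Four Russians~\cite{ADKF,ABP}.

\section{Small Families of Subspaces Are Hard to Reach}
\label{sec:families}

We first isolate the process that underlies our lower bounds.

\begin{definition}
A \emph{subspace process} of length $T$ consists of subspaces $W_0=\{0\},W_1,\dots,W_T$ of $\F_2^n$ and vectors $A_1,\dots,A_T$, adapted to a filtration $(\cF_t)$, such that $A_{t+1}$ is uniform and independent of $\cF_t$, and
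\[
W_{t+1}\subseteq W_t+\langle A_{t+1}\rangle .
\]
It has \emph{memory $M$} if each $W_t$ takes at most $2^M$ values. It \emph{reaches} $x$ at time $t$ if $x\in W_{t-1}+\langle A_t\rangle$. Its \emph{exposure} is
\[
H_t:=\sum_{s=0}^{t-1}2^{\dim W_s-n}.
\]
We write $\sigma_K$ for the first $t$ with $\dim W_t=K$, and set $\sigma_K:=\infty$ if there is none.
\end{definition}

Note that $H_{t+1}$ is $\cF_t$-measurable, and that $\dim W_t<K$ for $t<\sigma_K$.

\begin{theorem}[Small families are hard to reach]\label{thm:families}
Let $K\ge1$ be an integer and $0<\theta<1$. Let $\cP$ be a family of subspaces of $\F_2^n$, of dimensions between $1$ and $K$, such that
\[
\wt(\cP):=\sum_{U\in\cP}\binom{K}{\dim U}\theta^{\dim U}<1 .
\]
Then for every subspace process of length $T$ and every $h>0$,
\[
\Pr\big(W_t\in\cP\text{ and }H_t\le h\text{ for some }t\le\min\{\sigma_K,T\}\big)\le h/\theta .
\]
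\end{theorem}

For example, the first $K$-dimensional subspace held by the process belongs to a given family of $N$ subspaces with probability at most $N^{1/K}T2^{K-n}$. This is nontrivial up to $N=2^{K(n-\log T-K)}$. Summing the bound for a single subspace~\cite[Lemma~4.5]{HMVW} is nontrivial only up to about $2^{K(n-\log T-3K/2)}$.

\medskip\noindent
\textbf{Proof sketch.}
We represent each vector by a hyperplane over the field $\F_{2^n}$, so that a subspace of dimension $j\le K$ becomes a flat of codimension $j$. The weight condition gives a nonzero polynomial of some degree $D$ that vanishes to order at least $\theta D$ along all the flats of $\cP$. Its order along the flat of $W_t$ starts at zero. The possible increases in one step sum to at most $D$, because they correspond to distinct linear factors of one polynomial. Hence the expected order grows at most $D$ times as fast as the exposure. Section~\ref{sec:potential} contains the proof.

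\section{The Tradeoff Between Queries, Memory and Diversity}
\label{sec:tradeoff}

We can now state the main result, with $Q$ as in~\eqref{eq:Q}.

\begin{theorem}[Tight tradeoff]\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $n\ge2$ and $M\ge n$ be integers, and let $w\in\{1,2,\dots\}\cup\{\infty\}$.
\begin{enumerate}
\item Some $(w,M)$-policy $\pi$ has $V_T^\pi\ge2/3$ for some $T\le C\,Q(n,w,M)$.
\item If a $(w,M)$-policy $\pi$ has $V_T^\pi\ge2/3$, then $T\ge c\,Q(n,w,M)$.
\end{enumerate}
\end{theorem}

The same method bounds small success probabilities.

\begin{theorem}[Success with few queries]\label{thm:small}
For all $M,T\ge1$, every policy $\pi$ with memory $M$ satisfies
\[
V_T^\pi\le 3T\,2^{\,2\sqrt{M+\log T}-n}.
\]
In particular, fix $0<\gamma<1/4$ and put $\alpha:=1/2-\sqrt\gamma$. If $M\le\gamma n^2$ and $T\le2^{\alpha n}$, then $V_T^\pi=O(2^{-\alpha n})$.
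\end{theorem}

For bounded $n$, the quantity $Q$ is bounded above and below, and repeated generation succeeds in $O(1)$ queries. In proving Theorem~\ref{thm:main} we therefore assume that $n$ exceeds a universal constant.

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}

A memory state is an arbitrary string, and it need not list any equations. However, a policy can use a candidate only when its state guarantees that the candidate was queried. The guaranteed candidates define a subspace process.

Fix a policy with memory $M$ and a target $x$. A \emph{history} is a sequence of states, actions and outcomes that has positive probability given $x$. For each possible value $s$ of $S_t$, let $\Lambda_t(s)$ be the set of vectors that are queried in \emph{every} history of $t$ rounds ending in $s$. Put $W_t:=\spn\Lambda_t(S_t)$. In every round $t$, draw a fresh uniform vector $A_t$, to be used if the round is a generation.

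\begin{lemma}\label{lem:process}
The sequence $(W_t)$ is a subspace process with memory $M$. If $z_t$ has vector $x$, then the process reaches $x$ at time $t$.
\end{lemma}

\begin{proof}
Given $x$, the law of round $t+1$ depends on the past only through $S_t$. Thus a step that can follow one history ending in $s$ can follow all of them. This has two consequences. First, the inputs of a recombination that is possible from $s$ were queried in all these histories, so their vectors lie in $\Lambda_t(s)$. Second, if a step from $s$ can produce the vector $a$ and the state $s'$, then $\Lambda_{t+1}(s')\subseteq\Lambda_t(s)\cup\{a\}$.

The vector produced in round $t+1$ is therefore either $A_{t+1}$ or an element of $W_t$, and $W_{t+1}\subseteq W_t+\langle A_{t+1}\rangle$. Finally, $W_t$ is a function of $S_t$.
\end{proof}

The next lemma is the argument of~\cite[Lemma~1]{BDM}, stopped at a given exposure.

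\begin{lemma}\label{lem:reach}
Let $x\ne0$, and let $\tau$ be the first time at which a subspace process reaches $x$. Then $\Pr(\tau\le T,\ H_\tau\le h)\le h$ for all $h>0$.
\end{lemma}

\begin{proof}
On $\{\tau\ge t\}$ we have $x\notin W_{t-1}$, so $\tau=t$ exactly when $A_t\in x+W_{t-1}$. Given $\cF_{t-1}$, this has probability $H_t-H_{t-1}$. The probability in question is thus
\[
\E\sum_{t=1}^T\mathbf 1\{\tau\ge t,\ H_t\le h\}\,(H_t-H_{t-1})\le h. \qedhere
\]
\end{proof}

We turn to the last term of $Q$. By Lemma~\ref{lem:reach}, the exposure has to grow to a constant. We show that while it is of order $2^{-r}$, the dimension is typically at most $M/r+O(1)$. Doubling the exposure then takes about $2^{n-r-M/r}$ rounds. This is of order $2^{n-2\sqrt M}$ for about $M^{1/4}$ values of $r$.

The obvious family to use in Theorem~\ref{thm:families} consists of the possible subspaces at all times. It can have $T2^M$ members, and the factor $T$ is too costly when $M=o(n^2)$. We use a random subfamily instead.

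\begin{lemma}\label{lem:exp}
Let $n$ be large. If a subspace process of length $T$ with memory $M\ge n$ reaches some fixed $x\ne0$ with probability at least $1/2$, then
\[
T\ge2^{-16}M^{1/4}\,2^{\,n-2\sqrt M}.
\]
\end{lemma}

\begin{proof}
Put $R:=\sqrt M$, which is large because $M\ge n$. We may assume that $T\le\sqrt R\,2^{n-2R}$. For $0<y\le H_T$, let $t(y)$ be the index with $H_{t(y)}<y\le H_{t(y)+1}$, and let $d(y):=\dim W_{t(y)}$. Each round contributes $1$ to the integral in
\begin{equation}\label{eq:time}
T=\int_0^{H_T}2^{\,n-d(y)}\,dy .
\end{equation}
Fix an integer $r\in[R,R+\sqrt R]$, and set
\[
h:=2^{-r},\qquad \theta:=32h,\qquad k:=\lceil2R\rceil-r+11,\qquad K:=\lceil3R\rceil .
\]
Then $1\le k<K$ and $T\le2^{n-r}\le2^M$. Let $F$ be the fraction of the interval $(h/2,h]$ formed by the points $y\le H_T$ with $d(y)\ge k$. The first three steps show that $\E F\le1/8$.

\smallskip
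\textit{Step 1: a random family.}
Let $q_j:=\min\{1,2^{j-n+r+1}\}$ for $k\le j<K$, and let $q_K:=1$. Consider all pairs $(t,U)$ such that $0\le t<T$ and $U$ is a possible value of $W_t$ with $k\le\dim U\le K$. There are at most $T2^M$ of them. Mark each pair with probability $q_{\dim U}$, independently of the other pairs and of the process. Let $\cP$ be the family of subspaces that occur in marked pairs.

\smallskip
\textit{Step 2: its weight.}
Since $\binom Kj\le2^K$ and $2\theta=2^{6-r}\le1/2$,
\begin{align*}
\E\wt(\cP)&\le T2^M\theta^K+T2^{M+K}\sum_{j\ge k}2^{j-n+r+1}\theta^j\\
&\le2^{\,2R^2-3R(R-5)}+2^{\,R^2+K+2-k(r-6)}.
\end{align*}
Write $r=R+\delta$, where $0\le\delta\le\sqrt R$. Then
\[
k(r-6)\ge(R-\delta+11)(R+\delta-6)=R^2+5R-\delta^2+17\delta-66\ge R^2+4R-66 .
\]
Hence $\E\wt(\cP)\le2^{15R-R^2}+2^{69-R}\le1/32$. Let $\mathcal E$ be the event in Theorem~\ref{thm:families}. Conditioning on the marks and applying that theorem gives
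\begin{equation}\label{eq:hit}
\Pr(\mathcal E)\le\Pr(\wt(\cP)\ge1)+h/\theta\le1/16 .
\end{equation}

\smallskip
\textit{Step 3: runs with large $F$ meet the family.}
Now condition on the process. Let $J$ be the set of $t<T$ with $t\le\sigma_K$, $H_t\le h$ and $\dim W_t\ge k$, and put $Z:=\sum_{t\in J}q_{\dim W_t}$. We claim that $F\le\min\{1,Z\}$.

This is clear if $\sigma_K\in J$, since then $Z\ge1$. Suppose that $\sigma_K\notin J$, and let $y$ be a point counted by $F$. We have $t(y)<T$ and $H_{t(y)}<h$, so $t(y)\ge\sigma_K$ would put $\sigma_K$ in $J$. Thus $t(y)<\sigma_K$, and $t(y)\in J$. The points $y$ with $t(y)=t$ form an interval of length $2^{\dim W_t-n}$, which covers at most a fraction $q_{\dim W_t}$ of $(h/2,h]$. The claim follows.

If $(t,W_t)$ is marked for some $t\in J$, then $\mathcal E$ occurs. These pairs are distinct, so the conditional probability of $\mathcal E$ is at least $1-e^{-Z}\ge\frac12\min\{1,Z\}\ge F/2$. By~\eqref{eq:hit}, $\E F\le1/8$.

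\smallskip
\textit{Step 4: summing over $r$.}
Lemma~\ref{lem:reach} gives $\Pr(H_T>h)\ge1/2-h$. So the points $y\le H_T$ with $d(y)<k$ form, in expectation, a fraction at least $1/2-h-1/8\ge1/4$ of $(h/2,h]$. The expected contribution of this interval to~\eqref{eq:time} is therefore at least
\[
\tfrac14\cdot2^{-r-1}\cdot2^{n-k}\ge2^{\,n-2R-15}.
\]
There are at least $\sqrt R/2$ choices of $r$, and their intervals are disjoint. Taking expectations in~\eqref{eq:time} completes the proof.
\end{proof}

The remaining terms of $Q$ come from Lemma~\ref{lem:reach} and a counting argument.

\begin{lemma}\label{lem:lower}
If $M\ge n$ and a $(w,M)$-policy has $V_T^\pi\ge2/3$, then $T=\Omega(Q(n,w,M))$.
\end{lemma}

\begin{proof}
By averaging, there is a target $x\ne0$ on which the policy succeeds with probability at least $1/2$. Fix it, and let $(W_t)$ be the process of Lemma~\ref{lem:process}. It suffices to bound $T$ from below by a constant multiple of each term of $Q$. Lemma~\ref{lem:exp} handles the last term.

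\smallskip
\textit{The first two terms.}
Since $\dim W_t\le t$, we have $H_T\le2^{T-n}$, and Lemma~\ref{lem:reach} gives $T\ge n-1$. If $w<\infty$, the spans of the vectors in the pools $P_t$ form a second subspace process, which also reaches $x$ whenever the policy succeeds. Its exposure is at most $T2^{w-n}$, so $T\ge2^{n-w-1}$.

\smallskip
\textit{The third term.}
We may assume that $T\le n^2$. Put $k:=n-\lceil\log(4T)\rceil\ge n-2\log n-3$. If $\dim W_t<k$ for all $t<T$, then $H_T\le1/4$. By Lemma~\ref{lem:reach}, with probability at least $1/4$ there is thus a $t<T$ with $\dim W_t\ge k$.

For each pair $(t,s)$ such that $t<T$ and $\Lambda_t(s)$ has rank at least $k$, fix a linearly independent $k$-tuple in $\Lambda_t(s)$. This gives at most $T2^M$ tuples. With probability at least $1/4$, the policy queries all the vectors of one of them.

A \emph{recipe} assigns to each round either a generation or a pair of earlier rounds, and it lists $k$ output rounds. There are at most $T^{2T+k}$ recipes. The outputs of a fixed recipe are $k$ fixed linear combinations of $A_1,\dots,A_T$. If their coefficient vectors are dependent, the outputs never form an independent tuple. Otherwise the outputs are uniform in $(\F_2^n)^k$. In both cases they equal a given independent tuple with probability at most $2^{-nk}$. A union bound over tuples and recipes yields
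\[
1/4\le T^{\,2T+k+1}\,2^{\,M-nk}.
\]
Taking logarithms and using $n-1\le T\le n^2$, we obtain
\[
n^2-M\le n(2\log n+3)+2+2(2T+n+1)\log n=O(T\log n). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}

The policy runs Gaussian elimination on samples from a subspace of dimension $m\approx2\sqrt M$. Done directly, this takes order $m2^{n-m}$ generations and $m^2$ recombinations, and both can exceed $Q$. We use the fact that the memory is nearly full only when the rank is close to $m/2$. At other ranks we accept samples from a larger subspace, and we process them in batches.

Fix a basis $e_1,\dots,e_n$ of $\F_2^n$ in which, for $i\le n/2$, the vector $e_i$ is the sum of the standard unit vectors numbered $2i-1$ and $2i$. Thus
\begin{equation}\label{eq:isotropic}
e_i\cdot e_j=0\qquad\text{for all }i,j\le n/2 .
\end{equation}
From now on, coordinates refer to this basis. Let $E_j:=\spn(e_1,\dots,e_j)$.

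A \emph{system of shape $(k,\ell)$}, where $k+\ell\le n$, is a set of $k$ candidates in the pool, called rows, whose vectors lie in $E_{k+\ell}$ and are in reduced echelon form. This means that each row is nonzero, and that its last nonzero coordinate, its \emph{pivot}, is zero in all other rows. We store the set of pivots, the entries outside the pivot columns, and the labels. This takes $k\ell+O(k+\ell)$ bits. A header of $O(\log n)$ bits records the shape and the position within the procedures below.

\begin{lemma}[Insertion]\label{lem:insert}
Let $1\le B\le\ell$. A system of shape $(k,\ell)$ can be turned into one of shape $(k+B,\ell-B)$ with at most $B2^{n-k-\ell+1}$ generations in expectation and $O(kB/\log(B+1)+B^2)$ recombinations. This uses $k\ell+O(B(k+\ell)+\log n)$ bits. The pool has size at most $k+3B$, and at most $k+1$ if $B=1$.
\end{lemma}

\begin{proof}
Put $b:=\lceil\log(B+1)\rceil$, so that $b\le B$ and $2^b\le2B$. We use the following step from the method of the Four Russians. Suppose that $p$ rows are in reduced echelon form, and that their pivots are to be cleared from $q$ other rows. Split the $p$ rows into $\lceil p/b\rceil$ groups of size at most $b$. For each group in turn, query all sums of two or more of its rows, at one recombination each. Then clear the pivots of the group from each of the $q$ rows with at most one recombination, and discard the sums. The cost is at most $\lceil p/b\rceil(2B+q)$. The sums are determined by the group, so they need no memory beyond a counter. They take at most $2B$ places in the pool, and none if $B=1$.

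Now generate until $B$ new rows have been kept. A sample is kept if it lies in $E_{k+\ell}$ and outside the span of the present rows, which has probability at least $2^{k+\ell-1-n}$. Store each new row in $k+\ell+1$ bits. Clear the old pivots from the new rows. Bring the new rows into reduced echelon form among themselves, using at most $B^2$ recombinations. Finally, clear the new pivots from the old rows. Whenever a row is modified, its new version replaces it in the pool.

In the last step we add to an old row only rows that vanish at all old pivots and have smaller pivots than its own. So the old rows remain a system of shape $(k,\ell)$ throughout, and the result is a system of shape $(k+B,\ell-B)$. The number of recombinations is at most $3B\lceil k/b\rceil+B^2+\lceil B/b\rceil(2B+k)$, which is of the stated order.
\end{proof}

The next lemma produces the target from $d$ independent rows. Its second part handles memory as small as $M=n$, where there is no room to store a sample alongside the labels of the rows. By~\eqref{eq:isotropic}, the samples that we need already determine those labels.

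\begin{lemma}[Completion]\label{lem:finish}
Suppose that the pool consists of $d$ rows with linearly independent vectors.
\begin{enumerate}
\item The target can be queried within $O(d+2^{n-d})$ rounds in expectation, with pool size $d+1$ and $O(n)$ additional bits.
\item If the vectors are $e_1,\dots,e_d$ and $3\le d\le n/2$, the same can be done with $n-1$ bits in total.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $Y_d$ be the span of the rows. By a fixed rule, extend it to a chain $Y_d\subset Y_{d+1}\subset\dots\subset Y_n$ with $\dim Y_j=j$. Suppose that the labels of all vectors in $Y_j$ are known. A sample in $Y_{j+1}\setminus Y_j$ arrives after $2^{n-j}$ generations in expectation, and it determines the labels on $Y_{j+1}$. Record these with one more bit and discard the sample. After at most $2^{n-d+1}$ generations in expectation, $x$ is known. Now wait for a sample in $x+Y_d$, and add at most $d$ rows to it to obtain the target.

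(2) Let $\beta_i:=e_i\cdot x$ be the labels of the rows. Call a sample with vector $a$ \emph{eligible} if the first three coordinates of $a$ vanish and $e_i\cdot a=\beta_i$ for all $i\le d$. A \emph{waiting} state stores $\beta_1,\dots,\beta_d$. A \emph{holding} state stores only an eligible sample, from which the $\beta_i$ can be computed. Each kind fits in $n-2$ bits, and one more bit distinguishes them.

Use the round number to divide time into periods of $2^{d+1}$ rounds. In the first half of a period, generate, and hold the first eligible sample. If a sample with vector $a$ is held, use the second half to query all of $a+E_d$, adding one row at a time along a fixed cyclic Gray code. The current sum is determined by the held sample and the round number, so the state does not change. If no sample is held, generate and ignore the outcomes. At the end of the period, return to the waiting state.

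Exactly $2^{d-3}$ vectors of $x+E_d$ have their first three coordinates zero, and they are all eligible by~\eqref{eq:isotropic}. A period succeeds if the held sample is one of them. A sample is eligible with probability at most $2^{-d}$. Hence each full period succeeds, independently, with probability at least
\[
\sum_{i=0}^{2^d-1}(1-2^{-d})^i\,2^{d-3-n}\ge2^{2d-n-5}.
\]
The expected number of rounds is at most $2^{d+1}(1+2^{n-2d+5})=O(2^{n-d})$, as $d\le n/2$.
\end{proof}

\begin{lemma}\label{lem:upper}
For $M\ge n$, some $(w,M)$-policy queries the target within $O(Q(n,w,M))$ rounds in expectation.
\end{lemma}

\begin{proof}
If $w\le3$, repeated generation takes $2^n=O(2^{n-w})$ rounds in expectation. Assume that $w\ge4$, and put $B:=\lceil n^{1/4}\rceil$. We first give a policy with expected cost
\begin{equation}\label{eq:first}
O\big(n^2/\log n+2^{n-w}+M^{1/4}2^{\,n-2\sqrt M}\big),
\end{equation}
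and then treat large memory separately.

Let $m$ be the largest even integer with $m\le n$ and $m^2/4+C_1m\le M$, where $C_1$ is a large constant. Then $\sqrt n\le m\le2\sqrt M$ and $m\ge\min\{n,2\sqrt M\}-O(1)$. Put
\[
g:=\lceil\sqrt{2m}\,\rceil,\qquad L:=\min\{\lceil\log m\rceil,\ n-m\}.
\]
As $n$ is large, $(L+1)g<m/2$. We use three moves on a system of shape $(k,\ell)$. An \emph{insertion} applies Lemma~\ref{lem:insert} with one new row and gives shape $(k+1,\ell-1)$. A \emph{drop} discards the row with the largest pivot and gives shape $(k-1,\ell)$. A \emph{widening} regards the same rows as having shape $(k,\ell+1)$. Drops and widenings need no queries.

\medskip\noindent
\textbf{Policy $\pi$.} Start with the empty system of shape $(0,m+L)$.
\begin{enumerate}
\item For $i=L,\dots,1$: insert until $k=m/2-ig$, then drop.
\item For $i=0,\dots,L-1$: insert until $k=m/2+(i+1)g$, then widen.
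\item Insert until $\ell=0$.
\item Apply Lemma~\ref{lem:finish}.
\end{enumerate}
To respect the pool bound, put $u:=w-1$. When this schedule is at $(k,\ell)$, the policy actually holds a system of shape $(\min\{k,u\},\ell)$. To achieve this, it follows each insertion scheduled at $k\ge u$ by an extra drop, and it skips each drop scheduled at $k>u$. The pool then never exceeds $w$. Below, $k$ always denotes the scheduled value.

\smallskip
\textit{Memory.}
Say that the schedule is at \emph{level} $i$ when $k+\ell=m+i$, so that $0\le i\le L$. At level $i$ we have $|k-m/2|\ge ig$ and $k\le2m\le g^2$. Therefore
\begin{equation}\label{eq:area}
k\ell=m^2/4-(k-m/2)^2+ki\le m^2/4 .
\end{equation}
By Lemma~\ref{lem:insert}, Steps 1--3 use $m^2/4+O(m)$ bits. This is at most $M-1$ if $C_1$ is large enough.

After Step 3 the rows have vectors $e_1,\dots,e_d$, where $d=\min\{m+L,u\}\ge3$. If $d\le n/2$, we use part (2) of Lemma~\ref{lem:finish}. Otherwise $M\ge m^2/4=\Omega(n^2)$, and we use part (1), which here needs $O(n)$ bits in total. In both cases Step 4 fits in $M-1$ bits. The remaining bit records whether Step 4 has begun.

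\smallskip
\textit{Generations.}
There are at most $2m$ insertions in all, and at most $2g+1$ at each level $i<L$. The expected number of generations in insertions with $k<u$ is thus at most
\[
(2g+1)\sum_{i\ge0}2^{n-m-i+1}+2m\,2^{n-m-L+1}=O\big(\sqrt m\,2^{n-m}+n\big),
\]
because either $2^L\ge m$ or $m+L=n$.

An insertion with $k\ge u$ takes at most $2^{n-u-\ell+1}$ generations in expectation. The value of $\ell$ falls by one at every insertion and rises by one at every widening, and two widenings are at least two insertions apart. Hence each value of $\ell$ occurs in at most two insertions, and these costs sum to $O(2^{n-w})$.

\smallskip
\textit{Recombinations.}
Each insertion takes $O(n)$ recombinations. If $m<n/2$ or $w<n-2\log n$, the total of $O(n^2)$ is $O(2^{n-m}+2^{n-w})$, which suffices.

Otherwise we modify the policy. Whenever the next $B$ moves are insertions and
\[
|k-m/2|\ge n^{3/4},\qquad k\le n-n^{3/4},
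\]
we perform them together by Lemma~\ref{lem:insert}. The bound on generations is unchanged. The pool has size at most $k+3B\le u$. By the identity in~\eqref{eq:area}, the memory used is at most
\[
m^2/4-n^{3/2}+nL+O(n^{5/4})\le m^2/4 .
\]
There are $O(n/B)$ batches, each with $O(nB/\log n)$ recombinations. Only $O(n^{3/4}+B(L+1))=O(n^{3/4})$ insertions are performed singly. The total is $O(n^2/\log n+n^{7/4})=O(n^2/\log n)$.

\smallskip
\textit{Total cost.}
Step 4 takes $O(n+2^{n-m}+2^{n-w})$ rounds in expectation. Since $\sqrt m\,2^{n-m}=O(\sqrt n+M^{1/4}2^{n-2\sqrt M})$, we obtain~\eqref{eq:first}. This is $O(Q)$ if $M<n^2/2$ or $w<n-2\log n$.

\smallskip
\textit{Large memory.}
Suppose finally that $M\ge n^2/2$ and $w\ge n-2\log n$. Here we eliminate only as much as is needed to save $\Delta:=(n^2-M)_+$ bits. Let $k$ be the least multiple of $B$ with $k\ge\sqrt{\Delta+C_2n}$, where $C_2$ is a large constant. Then $\sqrt n\le k\le3n/4$ and $k^2=O(\Delta+n)$.

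Starting from shape $(0,n)$, build a system of shape $(k,n-k)$ in batches of $B$. This uses $n^2/4+O(n^{5/4})\le M$ bits and a pool of size at most $k+3B\le w$. It takes $O(n)$ generations in expectation and $O(k^2/\log n+kB)=O(n+\Delta/\log n)$ recombinations.

Next, generate and store further independent rows, without any reduction, until there are $d:=\min\{n,w-1\}$ rows. Each takes at most two generations in expectation. Then apply part (1) of Lemma~\ref{lem:finish}. The memory used is at most
\[
k(n-k)+(n-k)n+O(n)=n^2-k^2+O(n)\le M
\]
if $C_2$ is large enough. The expected cost is $O(n+\Delta/\log n+2^{n-w})=O(Q)$.
\end{proof}

Part (2) of Theorem~\ref{thm:main} is Lemma~\ref{lem:lower}. For part (1), run the policy of Lemma~\ref{lem:upper} for three times its expected cost, rounded up, and apply Markov's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:small}}

\begin{proof}
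Fix $x\ne0$ and take the process of Lemma~\ref{lem:process}. Put $R:=\sqrt{M+\log T}$, $K:=\lceil R\rceil$ and $h:=T2^{R-n}$. Then $H_t\le h$ for all $t\le\min\{\sigma_K,T\}$.

Let $\cP$ consist of all possible values of $W_1,\dots,W_T$ that have dimension $K$. Since $|\cP|\le T2^M=2^{R^2}$, we have $\wt(\cP)<1$ for every $\theta<2^{-R}$. Theorem~\ref{thm:families} therefore gives $\Pr(\sigma_K\le T)\le h2^R$. By Lemma~\ref{lem:reach}, the probability that the policy succeeds and $\sigma_K>T$ is at most $h$. Accounting for the target $x=0$, we get
\[
V_T^\pi\le2^{-n}+h+h2^R\le3T\,2^{2R-n}.
\]
If $M\le\gamma n^2$ and $T\le2^{\alpha n}$, then $2R\le2\sqrt\gamma\,n+\alpha/\sqrt\gamma$. As $\alpha+2\sqrt\gamma-1=-\alpha$, the bound is $O(2^{-\alpha n})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:families}: A Potential Function on Subspaces}
\label{sec:potential}

Say that $W'$ \emph{covers} $W$ if $W\subset W'$ and $\dim W'=\dim W+1$.

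\begin{lemma}\label{lem:potential}
Under the assumptions of Theorem~\ref{thm:families}, there is a function $\Phi\ge0$ on the subspaces of dimension at most $K$ such that:
\begin{enumerate}
\item $\Phi(\{0\})=0$, and $\Phi(W)\le\Phi(W')$ whenever $W\subseteq W'$;
\item $\Phi(U)\ge\theta$ for every $U\in\cP$;
\item if $\dim W<K$, then $\sum_{W'\text{ covers }W}\big(\Phi(W')-\Phi(W)\big)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: linear forms.}
Identify $\F_2^n$ with the field $\F_{2^n}$ as a vector space over $\F_2$. To a vector $a$ we attach the linear form
\[
\lambda_a:=\sum_{i=0}^Ka^{2^i}y_i\ \in\ \F_{2^n}[y_0,\dots,y_K].
\]
We have $\lambda_{a+a'}=\lambda_a+\lambda_{a'}$. Moreover, if $a_1,\dots,a_j$ are independent over $\F_2$ and $j\le K+1$, then their forms are independent over $\F_{2^n}$. Indeed, the Moore matrix $(a_s^{2^i})_{1\le s\le j,\,0\le i<j}$ is nonsingular. Otherwise a nonzero additive polynomial $\sum_{i<j}c_iX^{2^i}$ would vanish on all $2^j$ points of $\spn(a_1,\dots,a_j)$, although its degree is at most $2^{j-1}$.

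For a subspace $W$ of dimension $j\le K$, let $I_W$ be the ideal generated by the forms $\lambda_a$ with $a\in W$. After an invertible linear change of variables, $I_W$ is generated by the first $j$ variables. A polynomial then lies in $I_W^\mu$ exactly when each of its monomials has degree at least $\mu$ in these variables. For $f\ne0$, let $\ord_W(f)$ be the largest $\mu\ge0$ with $f\in I_W^\mu$, where $I_W^0$ is the whole ring.

\smallskip
\textit{Step 2: interpolation.}
Let $D$ be a large integer and $\mu:=\lceil\theta D\rceil$. The homogeneous polynomials of degree $D$ form a space of dimension $N:=\binom{D+K}{K}$. If $\dim U=j$, then membership in $I_U^\mu$ imposes one linear condition for each monomial of degree $D$ whose degree in the first $j$ variables is less than $\mu$.

By stars and bars, monomials of degree $D$ correspond to $K$-element subsets of $\{1,\dots,D+K\}$. The monomials just described correspond to the subsets with at least $j$ elements in $\{1,\dots,\mu+j-1\}$. List the elements of a uniform subset in random order, and take a union bound over $j$ positions in the list. This shows that the number of conditions is at most
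\[
N\binom Kj\Big(\frac{\mu+j-1}{D+K}\Big)^j .
\]
As $D\to\infty$, the sum of these bounds over $U\in\cP$ is $(\wt(\cP)+o(1))N<N$. So for large $D$ there is a nonzero homogeneous $f$ of degree $D$ that lies in $I_U^\mu$ for all $U\in\cP$. Define
\[
\Phi(W):=\ord_W(f)/D .
\]
Properties (1) and (2) are immediate.

\smallskip
\textit{Step 3: the covers of a subspace.}
Let $\dim W=j<K$ and $\nu:=\ord_W(f)$. Choose variables $u=(u_1,\dots,u_j)$ and $v=(v_1,\dots,v_{K+1-j})$ so that the $u_i$ generate $I_W$, and write $f=\sum_\xi u^\xi f_\xi(v)$. Fix a multi-index $\xi$ with $|\xi|=\nu$ and $f_\xi\ne0$.

For a cover $W'=W+\langle a\rangle$, let $\lambda_{W'}(v)$ be the form obtained from $\lambda_a$ by setting $u=0$. It is nonzero by Step 1, and $I_{W'}$ is generated by $u_1,\dots,u_j$ and $\lambda_{W'}$. Taking $\lambda_{W'}$ as one of the $v$ variables, we see from the description by monomials that
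\[
\lambda_{W'}^{\,\ord_{W'}(f)-\nu}\quad\text{divides}\quad f_\xi .
\]
Two distinct covers span a subspace of dimension $j+2\le K+1$, so by Step 1 their forms are not proportional. By unique factorization, the exponents $\ord_{W'}(f)-\nu$ sum to at most $\deg f_\xi\le D$. This is property (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:families}]
Suppose that $t<T$ and $\dim W_t<K$. Given $\cF_t$, the subspace $W_t+\langle A_{t+1}\rangle$ equals each cover of $W_t$ with probability $2^{\dim W_t-n}$, and otherwise it equals $W_t$. Properties (1) and (3) give
\[
\E[\Phi(W_{t+1})\mid\cF_t]\le\Phi(W_t)+2^{\dim W_t-n}=\Phi(W_t)+H_{t+1}-H_t .
\]
Let $\rho$ be the first $t$ such that $t=T$, or $\dim W_t=K$, or $W_t\in\cP$, or $H_{t+1}>h$. This is a bounded stopping time, and $H_\rho\le h$. The process $\Phi(W_t)-H_t$ stopped at $\rho$ is a supermartingale that starts at zero, so $\E\,\Phi(W_\rho)\le h$.

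On the event in the theorem, $\rho$ is the first time at which $W_t\in\cP$, and thus $\Phi(W_\rho)\ge\theta$. By Markov's inequality, this event has probability at most $h/\theta$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

Theorem~\ref{thm:main} determines the query complexity of parity learning in the GMR framework, up to constant factors, for every pool size and every memory bound $M\ge n$. The costs of the two restrictions simply add. The theorem also shows that the number of stored candidates and the number of stored bits are different resources. Uncompressed, $M$ bits hold about $M/n$ candidates, which save about $M/n$ in the exponent. For $M\le n^2/5$, say, the best policy saves about $2\sqrt M$.

Lemma~\ref{lem:exp} concerns subspace processes in general, so it also applies to Raz's affine branching programs of width $2^M$ whose leaves are all in the last layer. There one takes $W_t$ to be the space of linear forms that are constant on the affine subspace labelling the current vertex. Our reduction in Lemma~\ref{lem:process}, however, relies on the rule that a policy may recombine only candidates that it has queried. We do not know whether the bound $\Omega(M^{1/4}2^{n-2\sqrt M})$ holds, to this precision, for streaming learners that only have to name $x$.

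\end{document}
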